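# On Authentication against a Myopic Adversary Who Overhears Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider keyless authentication with stochastic codes over a finite arbitrarily varying channel. The adversary knows the code and sees the codeword non-causally through a channel $U$. We ask when authentication survives i.i.d. interference of full support that replaces most of the received symbols. Interference that the adversary cannot hear never changes whether the capacity is positive. If the adversary hears it, and the rows of $U$ are linearly independent, then the capacity is positive at every interference level exactly when the channel is not $U$-distribution overwritable. The proof uses a new attack, available whenever single symbols can be forged while leaving zero intrinsic information between input and output.

We obtain three further results for channels without interference. First, a binary-input channel can have zero capacity without being $U$-overwritable, which disproves a conjecture of Bakshi, Beemer, Kosut, Graves, Kliewer and Yu. Second, our attack condition holds exactly when the channel remains useless if followed, in a later session, by any channel of zero capacity. Third, deciding whether the capacity is positive is $\exists\mathbb R$-hard, and hence NP-hard.

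## I. Introduction

Consider a transmitter and a receiver who share no key and whose channel may be under attack. Without an attack, the receiver should recover the message. Under attack it may reject the transmission, but it should not accept a false message. In a *myopic arbitrarily varying channel* (myopic AVC) $(W,U)$, the adversary sees the whole codeword through the noisy channel $U$ and then chooses the states of the main channel $W$. Bakshi and Kosut [1] give a sufficient condition for a positive rate with stochastic encoders: $W$ should not be *$U$-distribution overwritable*.

In that model, the adversary learns nothing about the receiver's noise. On a shared medium, however, much of the noise is other users' traffic, which the adversary may also hear. We ask which channels support authentication under arbitrarily heavy interference, and whether it matters that the adversary hears it.

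One might expect that it does not matter. The interference says nothing about the codeword, and hearing it does not enlarge the set of output distributions that the adversary can induce on one symbol. Nevertheless, it can make every code forgeable.

### A. Related work

Kosut and Kliewer [2] characterize positivity of the authentication capacity for oblivious adversaries by an overwritability condition. Its myopic version, $U$-overwritability, forces zero capacity [3]. The extended treatment [4] of [1] and [3] gives a multi-letter characterization of positivity, and conjectures that the capacity is zero *only* for $U$-overwritable channels.

The closest earlier attack is that of Bakshi, Prabhakaran, Dey and Kosut [5]. Their adversary observes the receiver's past outputs and overwrites each symbol using the input distribution conditioned on them. We use the same sequential conditioning, although our adversary never sees the outputs. Their place is taken by a variable that makes input and output conditionally independent, as in the intrinsic information of Maurer and Wolf [6]. Weakly dependent erasure sources are known to have zero intrinsic information [6], [7], and Section IV uses a related effect. Section V borrows the idea of calibrated forecasts [8].

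### B. Our contribution

We state the results here and give the formal definitions in Section II. We write $C$ for the authentication capacity with stochastic codes. Only its positivity is at issue, and we use no result on its value.

*1) Interference.* Let the receiver get the output of $W$ with probability $\theta\in(0,1]$, and otherwise an independent symbol from a distribution $\nu$ of full support. Write $C^{\rm heard}_\theta$ or $C^{\rm unheard}_\theta$ for the capacity, according to whether the adversary sees the interfering symbols.

**Theorem 1.** *Let $(W,U)$ be a myopic AVC.*

*(a) For every $\theta\in(0,1]$, $C^{\rm unheard}_\theta>0$ if and only if $C>0$.*

*(b) If $W$ is not $U$-distribution overwritable, then $C^{\rm heard}_\theta>0$ for every $\theta\in(0,1]$.*

*(c) If the rows of $U$ are linearly independent and $W$ is $U$-distribution overwritable, then $C^{\rm heard}_\theta=0$ for all $\theta\le\theta_0$. Here $\theta_0>0$ depends only on $U$ and $\nu$.*

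For such $U$, the sufficient condition of [1] is therefore the exact condition for surviving overheard interference. Example 2 shows that the assumption on $U$ cannot be dropped.

*2) Markov overwritability.* Part (c) rests on a new single-letter condition. It asks that, for each input distribution, the adversary can forge the output while producing a summary $V$ of its view such that $X-V-Y$ is a Markov chain (Definition 2).

**Theorem 2.** *If $(W,U)$ is Markov overwritable, then every code with at least two messages has error probability at least $1/2$. In particular, $C=0$.*

**Corollary 1.** *There is a myopic AVC with binary input and output that has $C=0$ and is not $U$-overwritable.*

This disproves the conjecture of [4]. The counterexample, Example 1, involves no interference and belongs to the family of examples in [1]. The new condition lies strictly between the two known ones:
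$$U\text{-overwritable}\ \Longrightarrow\ \text{Markov overwritable}\ \Longrightarrow\ U\text{-distribution overwritable}.$$

*3) Two sessions.* We do not know whether $C=0$ implies Markov overwritability. The condition is exact, however, if the channel must remain useless when a second session follows it.

**Theorem 3.** *A myopic AVC is Markov overwritable if and only if, for every myopic AVC of zero capacity used in a second session, the two-session capacity is zero.*

*4) Complexity.* Overwritability and $U$-overwritability can be checked by linear programming. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test characterizes positivity for myopic adversaries.

**Theorem 4.** *Given the rational transition matrices of a myopic AVC, deciding whether $C>0$ is hard for the existential theory of the reals ($\exists\mathbb R$), and hence NP-hard.*

## II. Model and Notation

*Notation.* All alphabets are finite, and $\mathcal P(\mathcal A)$ is the set of distributions on $\mathcal A$. Channels are memoryless and are viewed as matrices with one row per input.

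*a) Channel.* The adversary observes $Z\sim U(\cdot|x)$ and chooses a state $s\in\mathcal S$. The state is $\emptyset\in\mathcal S$ when there is no adversary. In a myopic AVC, the receiver gets $Y\sim W(\cdot|x,s)$.

We also use *generalized* channels, in which $Y\sim W(\cdot|x,z,s)$. In both cases, $W_\emptyset(y|x)$ is the channel from $X$ to $Y$ in state $\emptyset$. The definitions below and the proofs in Sections III and IV cover generalized channels.

*b) Codes and capacity.* An $(N,n)$ code consists of a stochastic encoder $P_{X^n|M}$ and a decoder $\mathcal Y^n\to[N]\cup\{\mathsf{REJECT}\}$. A *strategy* is a channel $Q_{S^n|Z^n}$, which may depend on the code. A code achieves error probability $\epsilon$ if, for every message:

- without an adversary, the decoder outputs that message with probability at least $1-\epsilon$;
- under every strategy, it outputs a different message with probability at most $\epsilon$.

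The capacity $C$ is the supremum of rates $\liminf\frac1n\log N$ achievable for every $\epsilon>0$. It is denoted $C_{\rm stoch,auth}$ in [1].

*c) Interference.* Let $J_1,J_2,\dots$ be i.i.d. with a law $\nu\in\mathcal P(\mathcal Y)$ of full support, independent of the codeword and of $Z^n$. Independently at each time $i$, the output of $W$ is kept with probability $\theta$ and is otherwise replaced by $J_i$. Nobody is told which outputs are replaced. If the interference is overheard, the adversary observes $(Z^n,J^n)$. This gives the generalized channel
$$W^\theta(y|x,(z,j),s)=\theta\,W(y|x,z,s)+(1-\theta)\,\mathbf 1\{y=j\}.\tag{1}$$

*d) Two sessions.* A two-session code uses one channel $n$ times and then a second channel $n$ times. The encoder draws the two codewords jointly, and the decoder sees both outputs. The adversary chooses the first session's states from that session's observations, and the second session's states from all observations. It may keep private randomness between sessions. Errors and capacity are defined as above.

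*e) Overwritability.* Let $P\in\mathcal P(\mathcal X^k)$ and $x'\in\mathcal X^k$. A strategy *turns $P$ into $x'$* if, when $X^k\sim P$, the output has law exactly $\prod_iW_\emptyset(\cdot|x'_i)$. A *class* is a maximal set of input distributions that induce the same law of the adversary's observation. Each class is a polytope.

**Definition 1** ([1], [3])**.** The channel is *$U$-overwritable* if, for each $x'\in\mathcal X$, one strategy turns every $P\in\mathcal P(\mathcal X)$ into $x'$. It is *$U$-distribution overwritable* if, for each $x'\in\mathcal X$ and each class $\mathscr P\subseteq\mathcal P(\mathcal X)$, one strategy turns every $P\in\mathscr P$ into $x'$.

**Definition 2.** The channel is *Markov overwritable* if, for each $P\in\mathcal P(\mathcal X)$ and $x'\in\mathcal X$, there is a channel $Q_{S,V|Z}$, with $V$ finite-valued, such that for $X\sim P$,
$$Y\sim W_\emptyset(\cdot|x')\qquad\text{and}\qquad I(X;Y|V)=0.$$

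In the language of [6], the forgery leaves zero intrinsic information between $X$ and $Y$ given $(Z,S)$. A $U$-overwritable channel satisfies Definition 2 with $V$ constant.

## III. Zero Capacity and Exact Forgery

Our first lemma adapts the overlapping-set construction of [1]. It is proved in the appendix.

**Lemma 1.** *Consider one use of each of two channels, in two sessions. Suppose there are a law $P$ on input pairs and an input pair $x'$ such that no two-session strategy turns $P$ into $x'$. Then the two-session capacity is positive.*

For myopic AVCs, the equivalence of (i) and (iii) below is [4, Theorem VIII.5]. We include a proof because we need it for generalized channels.

**Lemma 2.** *The following are equivalent.*

*(i) $C=0$.*

*(ii) For all $k$, $P\in\mathcal P(\mathcal X^k)$ and $x'\in\mathcal X^k$, some strategy turns $P$ into $x'$.*

*(iii) For all $k$, all classes $\mathscr P\subseteq\mathcal P(\mathcal X^k)$ and all $x'\in\mathcal X^k$, one strategy turns every $P\in\mathscr P$ into $x'$.*

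*When they hold, every code with at least two messages has error probability at least $1/2$.*

*Proof:* For (i)⇒(ii), apply Lemma 1 with $k$ uses of the channel as the first channel and a trivial second channel.

Assume (ii), and let message 1 be sent. The adversary draws $x'$ from the encoder of message 2 and turns $P_{X^n|M=1}$ into $x'$. The output then has the law of an undisturbed transmission of message 2. A code with error probability $\epsilon$ must therefore satisfy $1-\epsilon\le\epsilon$. This proves (i) and the last claim.

Clearly (iii) implies (ii). For the converse, treat $k$ uses as one letter. Let $P_1,\dots,P_K$ be the vertices of $\mathscr P$, and let $T=W_\emptyset(\cdot|x')$. Take a strategy on $n$ letters that turns $\frac1K\sum_\kappa P_\kappa^{\otimes n}$ into $(x',\dots,x')$. The law of $(Z^n,S^n)$ is the same under every $P_\kappa^{\otimes n}$, so
$$Q_n(s|z)=\frac1n\sum_{i=1}^n\Pr(S_i=s\mid Z_i=z)$$
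does not depend on $\kappa$.

Under $P_\kappa^{\otimes n}$, the Markov chain $X_i-Z_i-S_i$ holds. Hence the expected type of $Y^n$ is the output law that $Q_n$ produces from $P_\kappa$. The law of $Y^n$ is also at most $K\,T^{\otimes n}$ pointwise, so its expected type tends to $T$. Any limit point of $(Q_n)$ thus turns each vertex, and by linearity all of $\mathscr P$, into $x'$. ∎

### A. Proof of Theorem 2

We verify (ii). Fix $P\in\mathcal P(\mathcal X^n)$ and $x'\in\mathcal X^n$. The adversary works from left to right. Having produced $v^{i-1}$, it computes
$$P_i(x)=\Pr(X_i=x\mid V^{i-1}=v^{i-1}).$$
It then draws $(S_i,V_i)$ from $Z_i$, using the channel that Definition 2 provides for $(P_i,x_i')$. It retains $V_i$ and discards $Z_i$ and $S_i$.

By Definition 2, for $x$ in the support of $P_i$, the law of $(V_i,Y_i)$ given $X_i=x$ has the form $A_i(v|x)B_i(y|v)$. Here $P_i$, $A_i$ and $B_i$ depend on $v^{i-1}$. With $a_i(v)=\sum_xP_i(x)A_i(v|x)$, we also have
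$$\sum_va_i(v)B_i(y|v)=W_\emptyset(y|x_i').\tag{2}$$
Since $X_i$ lies in the support of $P_i$ almost surely,
$$\Pr(x^n,v^n,y^n)=P(x^n)\prod_{i=1}^nA_i(v_i|x_i)\prod_{i=1}^nB_i(y_i|v_i).\tag{3}$$
The definition of $P_i$ gives $\Pr(V_i=v\mid v^{i-1})=a_i(v)$. Summing (3) over $x^n$ therefore yields
$$\Pr(v^n,y^n)=\prod_{i=1}^na_i(v_i)B_i(y_i|v_i).$$
Now sum over $v_n$, then $v_{n-1}$, and so on, using (2) each time. The result is $\prod_iW_\emptyset(y_i|x'_i)$. ∎

*Remark 1.* The attack is causal, and discarding information is part of it. Given all of the adversary's past observations, the past outputs may still reveal something about $X_i$. Given only $V^{i-1}$, they reveal nothing. Theorem 2 and Lemma 2(iii) also show that Markov overwritability implies $U$-distribution overwritability.

## IV. Authentication under Interference

### A. Proof of Theorem 1(a) and (b)

Unheard interference passes the output through the channel
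$$\Lambda(y'|y)=\theta\mathbf 1\{y'=y\}+(1-\theta)\nu(y').$$
This matrix is invertible, and so is $\Lambda^{\otimes k}$. A strategy thus turns $P$ into $x'$ with the interference if and only if it does so without. Lemma 2 gives (a).

For (b), suppose $C_\theta^{\rm heard}=0$. Adding $J$ to the observation does not change the classes. By Lemma 2(iii), for each class $\mathscr P\subseteq\mathcal P(\mathcal X)$ and each $x'$, some $Q(s|z,j)$ turns all of $\mathscr P$ into $x'$ over $W^\theta$.

Put $\bar Q(s|z)=\sum_j\nu(j)Q(s|z,j)$. By (1), the output law over $W^\theta$ is $\theta T+(1-\theta)\nu$, where $T$ is the law that $\bar Q$ produces over $W$. Hence $T=W_\emptyset(\cdot|x')$ for every input law in $\mathscr P$. So $W$ is $U$-distribution overwritable. ∎

### B. Proof of Theorem 1(c)

We show that $W^\theta$ is Markov overwritable. The summary $V$ is a very noisy estimate of $X$. Conditioning on it leaves a dependence of order $\theta$ between $X$ and $Y$. The adversary cancels this by letting $V$ depend slightly on $J$.

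Let $a=|\mathcal X|$. Since $U$ has full row rank and $U\mathbf 1=\mathbf 1$, there is a real $\mathcal Z\times\mathcal X$ matrix $R$ with $UR=I$ and $R\mathbf 1=\mathbf 1$. Choose $\rho\ge\max_z\sum_x|R(z,x)|$, so that $\rho\geq1$, and set
$$\lambda=\frac1{4a\rho},\qquad \theta_0=\frac{\min_y\nu(y)}{32a^2\rho^2}.\tag{4}$$
For $v\in\mathcal X$, define the channels
$$K_0(v|z)=\frac{1-\lambda}a+\lambda R(z,v),\qquad L(v|x)=\frac{1-\lambda}a+\lambda\mathbf 1\{v=x\}.$$
Then $K_0(v|z)\ge\frac1{2a}$ and $UK_0=L$.

Fix $P$ and $x'$, and let $Q(s|z)$ turn $P$ into $x'$ over $W$. Define
$$M_v(x,y)=\sum_{z,s}U(z|x)Q(s|z)K_0(v|z)W(y|x,z,s),\qquad M=\sum_vM_v,$$
$$H(v,y)=\frac1\lambda\Big(M(v,y)-\frac{1-\lambda}a\sum_xM(x,y)\Big).$$
The matrix $M$ is stochastic, so $|H|\le1/\lambda$. Direct substitution gives
$$\sum_yM_v(x,y)=L(v|x),\qquad\sum_yH(v,y)=1,\qquad\sum_vL(v|x)H(v,y)=M(x,y).$$
Consequently, the defect $E_v(x,y)=L(v|x)H(v,y)-M_v(x,y)$ satisfies
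$$\sum_vE_v(x,y)=0,\qquad\sum_yE_v(x,y)=0,\qquad|E_v(x,y)|\le2/\lambda.\tag{5}$$

For $\theta\le\theta_0$, let
$$K(v|z,j)=K_0(v|z)+\frac{\theta}{(1-\theta)\nu(j)}\sum_xR(z,x)E_v(x,j).$$
The second term is at most $16a\rho^2\theta/\nu(j)\le\frac1{2a}$ in absolute value. With (5), this shows that $K$ is a channel and that $\sum_j\nu(j)K(v|z,j)=K_0(v|z)$.

The adversary draws $S\sim Q(\cdot|Z)$ and, independently, $V\sim K(\cdot|Z,J)$. By (1) and $UR=I$,
$$\begin{aligned}\Pr(V=v,Y=y\mid X=x)&=\theta M_v(x,y)+(1-\theta)\nu(y)\sum_zU(z|x)K(v|z,y)\\&=\theta M_v(x,y)+(1-\theta)\nu(y)L(v|x)+\theta E_v(x,y)\\&=L(v|x)\big[(1-\theta)\nu(y)+\theta H(v,y)\big].\end{aligned}$$
Thus $X-V-Y$ is a Markov chain. The law of $Y$ is $\theta W_\emptyset(\cdot|x')+(1-\theta)\nu$, which is the no-adversary output law of $W^\theta$ on input $x'$. Theorem 2 completes the proof. ∎

## V. Channels that Encode Bilinear Constraints

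We first show that generalized channels can be converted into myopic AVCs. The idea is to make the adversary report its observation as part of the state, and to detect false reports.

**Lemma 3.** *From a generalized channel one can construct a myopic AVC that has zero capacity if and only if the given channel does. For rational matrices, the construction takes polynomial time.*

*Proof:* The new input is $(x,\pi,e)$, with a *trap* $\pi\in\mathcal Z\times\{0,1\}$ and a bit $e$. The adversary observes $(Z,B)$. Here $Z\sim U(\cdot|x)$, and $B$ is a fair bit that is flipped if $(Z,B)$ would equal $\pi$.

In the new default state, the output is $(Y,e)$ with $Y\sim W_\emptyset(\cdot|x)$. The other states are tuples $(z,b,s,\hat e)$ with $s\in\mathcal S$. Such a state yields a special symbol $\bot$ if $(z,b)=\pi$. Otherwise it yields $(Y,\hat e)$ with $Y\sim W(\cdot|x,z,s)$.

We compare condition (ii) of Lemma 2 for the two channels. Suppose it holds for the given one. The adversary reports each $(Z_i,B_i)$ truthfully, chooses $S^n$ by the strategy for the marginal law of $X^n$, and sets $\hat e^n$ to the target bits. It never hits a trap, and the forgery is exact.

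Conversely, suppose (ii) holds for the new channel, and fix $P$ and $x'$. Send $X^n\sim P$ with independent uniform traps and $e^n=0^n$. Take as target $x'$, with arbitrary traps and bits $1^n$.

An exact forgery never uses the default state and never produces $\bot$. Given the observations, every trap value other than $(Z_i,B_i)$ has positive probability. All reports must therefore be truthful. Moreover, $B^n$ is uniform and independent of $(X^n,Z^n)$, so it acts only as private randomness. The resulting choice of $S^n$ turns $P$ into $x'$ over the given channel. ∎

Call a map $\beta:\mathcal A\times\mathcal T\to[-1,1]^d$ *balanced* if, for every $P\in\mathcal P(\mathcal A)$, there is $q\in\mathcal P(\mathcal T)$ with
$$\sum_{a,t}P(a)q(t)\beta(a,t)=0.\tag{6}$$

We associate with $\beta$ a generalized channel $G_\beta$. Its input is $(e,a)\in\{0,1\}\times\mathcal A$, which the adversary sees through an erasure channel with erasure probability $1/2$. Its output is a bit together with a pair $(c,\sigma)\in[d]\times\{\pm1\}$.

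- In state $\emptyset$, the bit is $e$ and the pair is uniform.
- In state $(\hat e,t)\in\{0,1\}\times\mathcal T$, the bit is $\hat e$. The pair has law $(1+\sigma\beta_c(a,t))/(2d)$ if the observation was erased, and is uniform otherwise.

Add overheard uniform interference with $\theta=1/(288|\mathcal X|^2|\mathcal Y|)$, where $\mathcal X$ and $\mathcal Y$ are the alphabets of $G_\beta$. Then apply Lemma 3, and call the resulting myopic AVC $F_\beta$.

**Lemma 4.** *$F_\beta$ has zero capacity if and only if $\beta$ is balanced.*

*Proof:* For the erasure channel, take $R(z,x)=2\cdot\mathbf 1\{z=x\}-1/|\mathcal X|$ for unerased $z$, and $R(z,x)=1/|\mathcal X|$ for the erasure. Then $\rho=3$ is admissible in (4), and $\theta=\theta_0$. By Theorem 1 and Lemma 3, $F_\beta$ has zero capacity exactly when $G_\beta$ is $U$-distribution overwritable. All its classes are singletons.

If $\beta$ is balanced, the adversary sets $\hat e$ to the target bit and draws $t$ from the law $q$ in (6). Conversely, consider a strategy that turns $(0,A)$, with $A\sim P$, into an input with bit 1. It never uses $\emptyset$, and its law of $t$ upon an erasure satisfies (6). ∎

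### A. Proof of Theorem 3

Suppose the first channel is Markov overwritable and the second has zero capacity. Fix any joint law of the codewords $(X^n,\tilde X^n)$ and any target pair. In the first session, run the attack of Theorem 2. Equation (3) holds with $P(x^n,\tilde x^n)$ in place of $P(x^n)$, so $Y^n$ and $\tilde X^n$ are independent given $V^n$.

In the second session, use Lemma 2(ii) to turn the conditional law of $\tilde X^n$ given $V^n$ into its target. Given $V^n$, the second output has the target law and is independent of $Y^n$. The pair is thus forged exactly. As in Lemma 2, every code with two or more messages has error probability at least $1/2$.

For the converse, fix $P\in\mathcal P(\mathcal X)$, $x'\in\mathcal X$ and $\delta>0$. We design a second channel that forces the adversary to forecast $X$.

Cover $\mathcal P(\mathcal X)$ by finitely many convex polytopes $\Delta\subseteq\mathcal P(\mathcal X)$ of diameter at most $\delta$. Let $\mathcal A=\mathcal X$, and let $\mathcal T$ consist of the pairs $(\Delta,f)$ with $f$ a vertex of $\Delta$. Index the coordinates of $\beta$ by pairs $(\Delta',a)$, and put
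$$\beta_{\Delta',a}\big(x,(\Delta,f)\big)=\mathbf 1\{\Delta'=\Delta\}\big(\mathbf 1\{x=a\}-f(a)\big).$$
Every distribution is an average of the vertices of some $\Delta$. So $\beta$ is balanced, and $F_\beta$ has zero capacity. By hypothesis, the two-session capacity is zero.

Send $X\sim P$ in the first session. In the second, send the input $(0,X)$ of $G_\beta$, with an independent uniform trap and outer bit 0. Take as target $x'$, together with an input of $F_\beta$ whose two bits equal 1. By Lemma 1, some two-session strategy forges this pair exactly.

As in Lemma 3, its reports are truthful, so we may regard it as acting on $G_\beta$ with interference. The first state is chosen before $J$ is heard. Hence $J$ is independent of the first output $Y$, and its contribution cancels when we compare the joint output law with the target. It follows that $Y\sim W_\emptyset(\cdot|x')$, and that the output of $G_\beta$ is independent of $Y$, with bit 1 and a uniform pair. In particular, the second state is never $\emptyset$.

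Now condition on the second observation being erased. This does not change the law of $(X,Z,S,Y)$. Let $(D,F)\in\mathcal T$ be the adversary's choice. Then $(D,F)-(Z,S)-(X,Y)$ is a Markov chain, and
$$\mathbb E\big[\mathbf 1\{Y=y\}\,\beta(X,(D,F))\big]=0\quad\text{for all }y.$$
Whenever the conditioning event has positive probability, this says
$$P_{X|Y=y,D=\Delta}=\mathbb E[F\mid Y=y,D=\Delta]\in\Delta.$$
By convexity, $P_{X|D=\Delta}\in\Delta$ as well. Uniform continuity of entropy gives $I(X;Y|D)\to0$ as $\delta\to0$.

By the support lemma [9, Lemma 15.4], we may replace $D$ by a variable $V$ with at most $|\mathcal Z||\mathcal S|$ values. This preserves the Markov chain, the law of $(Z,S)$ and the conditional mutual information. The resulting channels $Q_{S,V|Z}$ lie in a fixed compact set, and any limit point as $\delta\to0$ satisfies Definition 2. ∎

### B. Proof of Theorem 4

The following problem is $\exists\mathbb R$-hard, and in particular NP-hard [10], [11]. Given $\Xi\in\{\pm1\}^{m\times m}$, decide whether its sign rank is at most 3. That is, decide whether there are $u_i,v_j\in\mathbb R^3$ with
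$$\Xi_{ij}\langle u_i,v_j\rangle>0\quad\text{for all }i,j.\tag{7}$$

Let $\mathcal A=[m]\times[3]\times\{\pm1\}$ and $\mathcal T=[m]^2$. Let $\mathbf e_{j,l}$ be the standard basis of $\mathbb R^{3m}$, and define
$$\beta\big((i',l,\sigma),(i,j)\big)=\mathbf 1\{i'=i\}\,\sigma\,\Xi_{ij}\,\mathbf e_{j,l}.$$
A law $P$ on $\mathcal A$ determines vectors $u_i$ by $u_i(l)=P(i,l,1)-P(i,l,-1)$. Every family $(u_i)$ arises in this way, up to a common positive factor.

Equation (6) asks for a distribution $q$ on $[m]^2$ with $\sum_iq(i,j)\Xi_{ij}u_i=0$ for every $j$. By the separating hyperplane theorem, no such $q$ exists exactly when some $(v_j)$ satisfies (7). Hence $\beta$ fails to be balanced exactly when $\Xi$ has sign rank at most 3. By Lemma 4, this is equivalent to $F_\beta$ having positive capacity.

The alphabets of $F_\beta$ have size polynomial in $m$, and its rational entries are computable in polynomial time. ∎

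## VI. Examples

Recall the ($r$-overwritable BSC($p$), BEC($u$)) channel of [1]. The input and output are bits, and $\mathcal S=\{\emptyset,0,1\}$. State $\emptyset$ gives a BSC($p$). In state $s\in\{0,1\}$, the output is $s$ with probability $r$ and is the input otherwise. The adversary sees the input through an erasure channel with erasure probability $u$.

**Example 1** (Zero capacity without $U$-overwritability)**.** Let $p<1/2<r$ and $0<u<1$, and put $\tau=(r-p)/(2r-1)>1/2$. We claim that the channel is Markov overwritable whenever
$$\frac{(1-r)\tau}{2r-1}\le1-u\le1-\tau.\tag{8}$$

Given $P$ and $x'$, set $t(x')=\tau$ and $t(1-x')=1-\tau$. Define
$$\alpha(v)=\frac{t(v)-(1-u)P(v)}u,\qquad\varphi(v)=\frac{(1-r)\,(1-u+u\alpha(v))}{r(1-u)}.$$
The right inequality in (8) makes $\alpha$ a distribution. Since $u\alpha(v)\le\tau$, the left inequality gives $\varphi(v)\le1$. The adversary acts as follows.

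- On an erasure, it draws $V\sim\alpha$ and plays $S=V$.
- On seeing a bit $v$, it sets $V=v$. It plays $S=1-v$ with probability $\varphi(v)$, and $S=v$ otherwise.

Then $V\sim t$. If $X\ne V$, the input was erased and $S=V$, so $Y\neq V$ with probability $1-r$. If $X=V=v$, then $Y\ne V$ with probability
$$\frac{(1-u)\varphi(v)\,r}{1-u+u\alpha(v)}=1-r.$$
Thus $X-V-Y$ is a Markov chain. Also $\Pr(Y=x')=\tau r+(1-\tau)(1-r)=1-p$, which proves the claim.

On the other hand, separating erased from unerased observations shows that every single-letter strategy satisfies
$$\Pr(Y=1|X=1)-\Pr(Y=1|X=0)\ \ge\ u\min\{1-r,\,1-2p\}-(1-u)(2r-1).\tag{9}$$
For a $U$-overwritable channel, the left side would vanish for some strategy.

Take $(p,r,u)=(0.45,\,0.9,\,0.9)$. Then (8) reads $9/128\le1/10\le7/16$, while the right side of (9) equals $0.01$. By Theorem 2, this proves Corollary 1. The inequalities are strict, so all nearby parameters also give counterexamples.

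**Example 2** (Linearly dependent rows)**.** To the channel with $(p,r,u)=(0.45,0.9,0.9)$, add an input $\frac12$ whose rows in $W$ and $U$ are the averages of the rows for 0 and 1. Identify $\emptyset$ with $s=\frac12$. Then $W(1|x,s)=0.1x+0.9s$ for all $x$ and $s$.

The class of $P$ is determined by its mean $\bar x$. A state that ignores $Z$ and has mean $\frac12+(x'-\bar x)/9$ turns the whole class into $x'$. The channel is therefore $U$-distribution overwritable. We show that nevertheless $C_\theta^{\rm heard}>0$ for every $\theta\in(0,1]$.

Suppose not. Let $P\in\mathcal P(\mathcal X^k)$ have full support and give mass at least $1/3$ to each of $0^k$ and $1^k$. By Lemma 2(iii), one strategy turns the class of $P$ into $0^k$. With the other inputs fixed, moving a little mass from $x_i=\frac12$ equally to $x_i=0$ and $x_i=1$ preserves the class. Hence the output law given $x^k$ is affine in each $x_i$. For $l\ne i$ and a fixed input $x^k$,
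$$\Pr(Y_i=Y_l=1)=0.1\,\theta x_i\Pr(Y_l=1)+\mathbb E\big[(0.9\,\theta S_i+(1-\theta)J_i)\,Y_l\big].$$
Both $\Pr(Y_l=1)$ and the last term depend on $x_i$ only through the law of $Z_i$, so they are affine in $x_i$. The left side is also affine on the three values of $x_i$. Therefore $\Pr(Y_l=1)$ does not depend on $x_i$.

So $\Pr(Y_l=1)$ depends only on $x_l$. By (9), it increases by at least $0.01\theta$ from $x_l=0$ to $x_l=1$. The expected fractions of ones under the inputs $0^k$ and $1^k$ thus differ by at least $0.01\theta$. But both output laws are at most three times the same i.i.d. law, so these fractions have the same limit as $k\to\infty$. This is a contradiction.

Hence Theorem 1(c) needs an assumption on $U$. The case $\theta=1$ also gives a channel that is $U$-distribution overwritable but not Markov overwritable.

## Appendix: Proof of Lemma 1

Let $Z,S$ belong to the first session and $\tilde Z,\tilde S$ to the second, and let $Y$ denote the pair of outputs. The output laws attainable from $P$ form a polytope that misses the target law. Hence there are $\mu\in(0,1]$ and a function $g$ with values in $[-1,1]$ such that $g(Y)$ has mean zero under the target law and mean at least $\mu$ under every strategy.

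For inputs drawn from $P$, define
$$h_2(z,s,\tilde z)=\min_{\tilde s}\mathbb E[g(Y)\mid z,s,\tilde z,\tilde s],\qquad h_1(z)=\min_s\mathbb E[h_2(z,s,\tilde Z)\mid Z=z].$$
The minimizers form a two-session strategy, so $\mathbb E\,h_1(Z)\ge\mu$.

Fix an integer $q>4/\mu$. By the Gilbert–Varshamov bound, there are exponentially many words in $[q]^\ell$ of which any two agree in at most $\mu\ell/4$ places. Keep exponentially many of them, but at most $e^{\mu^2\ell/1024}$. Their graphs are sets $\mathcal B_m\subseteq[\ell]\times[q]$ of size $\ell$, with pairwise intersections of size at most $\mu\ell/4$.

The code has $q\ell$ positions, each consisting of one use of each channel. Message $m$ is sent as $x'$ on $\mathcal B_m$ and as independent draws from $P$ elsewhere. The decoder outputs $\hat m$ if it is the only message whose score $\sum_{i\in\mathcal B_{\hat m}}g(Y_i)$ is at most $\mu\ell/4$. Otherwise it rejects.

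Without an adversary, the true message has score above $\mu\ell/4$ with probability at most $e^{-\mu^2\ell/32}$, by Hoeffding's inequality.

Now fix $\hat m\ne m$ and any strategy, including the one that always plays $\emptyset$. We may take the strategy to be deterministic. Let $\mathcal I=\mathcal B_{\hat m}\setminus\mathcal B_m$, so that $|\mathcal I|\ge3\ell/4$. Since inputs at different positions are independent, the following hold for $i\in\mathcal I$.

1. The variables $h_1(Z_i)$ are independent, with means at least $\mu$.
2. Given all first-session observations, the variables $h_2(Z_i,S_i,\tilde Z_i)$ are independent, with means at least $h_1(Z_i)$.
3. Given all observations, the variables $g(Y_i)$ are independent, with means at least $h_2(Z_i,S_i,\tilde Z_i)$.

Apply Hoeffding's inequality to each sum, with deviation $\mu\ell/16$. Except with probability $3e^{-\mu^2\ell/512}$, the score of $\hat m$ is at least
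$$\frac{3\mu\ell}4-\frac{3\mu\ell}{16}-\frac{\mu\ell}4>\frac{\mu\ell}4.$$
A union bound over $\hat m$ shows that both error probabilities tend to zero. The rate is positive, and padding extends the code to all large blocklengths. ∎
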